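\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}

\begin{document}
\small
\title{\bf Thresholds for all the convex layers of a log-concave sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $K_{N,k}$ be the convex hull of the points that remain when $k-1$ convex layers are peeled off a sample of size $N$ from a log-concave probability measure on $\R^n$. For every fixed $k$ we determine how many points are needed for $K_{N,k}$ to contain a given point $x$. The logarithm of this number is, up to logarithmic errors, a $k$-step version of the Cram\'er transform, defined by an entropy problem for martingales that start at $x$. For the powers of a log-concave measure on $\R$ we obtain an infinite sequence of sharp thresholds $\exp(T_kn)$ for the expected measure of $K_{N,k}$, each with a Gaussian window of width $\sqrt n$ in $\ln N$. The first of them is the known threshold for the convex hull. For every log-concave measure in large dimension we also find the threshold for convex position up to a polynomial factor, and we show that the number of layers is concentrated on two consecutive values when $N\ls n^{cn}$.
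\end{abstract}

\section{Introduction}

Let $\mu$ be a log-concave probability measure on $\R^n$; for us this includes the existence of a density. Given independent random vectors $X_1,\ldots,X_N$ with distribution $\mu$, we set $K_{N,0}=\R^n$ and
$$K_{N,k}:=\conv\bigl(\{X_1,\ldots,X_N\}\cap\inter K_{N,k-1}\bigr),\qquad k\gr1 .$$
Thus $K_{N,1}$ is the usual random polytope $K_N$, and almost surely each further step removes the vertices and takes the convex hull of the remaining points. The vertices of $K_{N,k}$ form the $k$-th \emph{convex layer}, and $L_N:=\max\{k:K_{N,k}\neq\emptyset\}$ is the number of layers. A threshold for $\E[\mu(K_N)]$ tells us when a typical sample point ceases to lie on the first layer. We want to know which layer it lies on afterwards, and how many layers there are.

The first layer is governed by the Cram\'er transform $\La_\mu$, the Legendre transform of $\Lambda_\mu(\theta)=\ln\int e^{\ip{\theta}{y}}d\mu(y)$. The number $\La_\mu(x)$ is the least relative entropy $D(\pi\|\mu)=\int\ln\frac{d\pi}{d\mu}\,d\pi$ of a probability measure $\pi$ with barycenter $x$. We extend this description. For a martingale $M=(M_0,\ldots,M_k)$ in $\R^n$ let $p_j(y,\cdot)$ be the conditional law of $M_j$ given $M_{j-1}=y$, and define the \emph{cost} of the $j$-th step by
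$$D_j(M):=\E\,D\bigl(p_j(M_{j-1},\cdot)\,\|\,\mu\bigr).$$
The \emph{$k$-step Cram\'er transform} of $\mu$ is
$$\La_{\mu,k}(x):=\inf\Bigl\{\max_{1\ls j\ls k}D_j(M):M_0=x\Bigr\}.$$
In particular $\La_{\mu,1}=\La_\mu$. We also put
$$T_k(\mu):=\inf\Bigl\{\max_{1\ls j\ls k}D_j(M):M_0\text{ has law }\mu\Bigr\},\qquad \tau_k(\mu):=\inf_{x\in\R^n}\La_{\mu,k}(x).$$
Proposition~\ref{prop:dual} expresses these quantities through $k$ successive Cram\'er transforms. Our first result concerns random points with independent coordinates. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{th:product}
Let $\mu$ be a log-concave probability measure on $\R$, let $T_k=T_k(\mu)$, and draw the sample from $\mu_n=\mu^{\otimes n}$. For every $k\gr1$ there exists $\sigma_k=\sigma_k(\mu)\in(0,\infty)$ such that
$$\lim_{n\to\infty}\ \sup_{N\gr1}\left|\,\E[\mu_n(K_{N,k})]-\Phi\left(\frac{\ln N-T_kn}{\sigma_k\sqrt n}\right)\right|=0.$$
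We have $T_1=\E_\mu(\La_\mu)$, $T_k\ls T_1+\ln k$ and $T_{k+1}\gr T_k+c/k$, where $c>0$ is an absolute constant. If $T_{k-1}<\varrho<T_k$ (with $T_0=0$) and $N=\lfloor e^{\varrho n}\rfloor$, then the proportion of the sample that lies on the $k$-th layer tends to $1$ in probability.
\end{theorem}

So, as $\varrho$ grows, almost the whole sample moves from one layer to the next at the values $T_1<T_2<\cdots$. This applies to the cube and to the densities proportional to $\exp(-\|x\|_p^p)$, $p\gr1$. For the Gaussian measure we shall see that
$$T_k=\frac{1+d_k}{2},\qquad\text{where } d_1=0\text{ and }d_{k+1}=d_k+e^{-1-d_k}.$$
Theorem~\ref{th:product} rests on our main result, which is non-asymptotic and needs no independence of the coordinates.

\begin{theorem}\label{th:main}
Let $\mu$ be a log-concave probability measure on $\R^n$, and let $k\gr1$ and $N\gr2$.
\begin{enumerate}
\item[{\rm(i)}] For every closed convex set $A\subseteq\R^n$,
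$$P(K_{N,k}\cap A\neq\emptyset)\ls eN\exp\Bigl(-\inf_{x\in A}\La_{\mu,k}(x)\Bigr).$$
\item[{\rm(ii)}] If $R>0$ and $N/(8n\ln N)\gr e^R(R+k+2)^{8k}$, then $K_{N,k}\supseteq\{x:\La_{\mu,k}(x)<R\}$ with probability at least $1-N^{-n}$.
\end{enumerate}
\end{theorem}

In Section~\ref{section:number} we apply this to the number of layers.

\begin{theorem}\label{th:number}
There exist absolute constants $c>0$ and $n_0$ with the following property. Let $\mu$ be a log-concave probability measure on $\R^n$, $n\gr n_0$, let $\tau_k=\tau_k(\mu)$, and let $1\ls k\ls n^{1/3}$ and $N\gr2$.
\begin{enumerate}
\item[{\rm(i)}] $P(L_N\gr k)\ls eNe^{-\tau_k}$, while $P(L_N\gr k)\gr1-N^{-n}$ if $N\gr n^{20k}e^{\tau_k}$.
\item[{\rm(ii)}] $\tau_{k+1}\gr\tau_k+cn/k$.
\item[{\rm(iii)}] If $N\ls n^{cn/4}$, there is an integer $m=m(\mu,N)$ such that $P(m\ls L_N\ls m+1)\gr1-e^{-\sqrt n}$.
\end{enumerate}
\end{theorem}

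The sample is in convex position exactly when $L_N=1$. Hence the threshold for convex position is $e^{\tau_2}$, up to a polynomial factor in $n$, and we shall see that
\begin{equation}\label{eq:tau2}
\tau_2(\mu)=\sup_{s>0}\left(-\frac1{1+s}\ln\int e^{-s\La_\mu}\,d\mu\right).
\end{equation}

We end the introduction with an account of earlier work. Thresholds for the first layer go back to Dyer, F\"uredi and McDiarmid \cite{DFM}, who studied the cube; see also \cite{GG}. Following the approach of Brazitikos, Giannopoulos and Pafis \cite{BGP-threshold}, Pafis \cite{Pafis} identified $\E_\mu(\La_\mu)$ as the threshold constant for products of admissible even measures that satisfy the $\La$-condition. Brazitikos and Chasapis \cite{BC} then compared $\La_\mu$ with half-space depth for all log-concave measures. Together with the estimates of Hayakawa, Lyons and Oberhauser \cite{HLO}, their comparison determines the number of points needed for $K_N$ to contain a given point, and \cite{Pafis-bodies} gives a finer result for convex bodies. Our contribution is the case $k\gr2$.

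Deeper layers have been studied in fixed dimension as $N\to\infty$. Dalal \cite{Dalal} showed that $\E(L_N)$ is of order $N^{2/(n+1)}$ for the ball, Calder and Smart \cite{CS} found the limit shape of the peeling, and Calka and Quilan \cite{CQ} proved limit theorems for the first layers. The constants in these results depend on $n$. In high dimension, B\'ar\'any and F\"uredi \cite{BF} located the threshold for convex position in the ball. Sufficient conditions for convex position under more general distributions are known as stochastic separation theorems; see \cite{GGT,BGP-depth}.

For $k=1$ the upper threshold is a first moment bound that holds for every measure. This is no longer so for $k=2$ (Remark~\ref{rem:annulus}). We condition on the event in question and average the random polytopes in the sense of Minkowski. Vitale's Brunn--Minkowski inequality for random sets \cite{Vitale} then shows that each average lies in a floating body of the previous one. Iterated floating bodies are known as affine erosions in the approximation of curvature flows; see the discussion in \cite{CS}. For the lower threshold we use the facet argument of \cite{DFM} and a multi-step extension of the comparison in \cite{BC}.

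\section{Background and auxiliary results}

Let $\nu$ be a non-zero finite measure on $\R^n$ with a log-concave density, and let $\Omega_\nu$ be the interior of its support. We define $\Lambda_\nu$ and $\La_\nu$ as before, without normalizing $\nu$. Integrable log-concave functions decay exponentially, so $\{\Lambda_\nu<\infty\}$ is open. Hence $\nabla\Lambda_\nu$ is a diffeomorphism of this set onto $\Omega_\nu$ (see \cite[Chapter~9]{BN}). The function $\La_\nu$ is finite and strictly convex on $\Omega_\nu$, and infinite elsewhere. For $x\in\Omega_\nu$ the \emph{tilt}
\begin{equation}\label{eq:tilt}
d\nu^x(y)=\exp\bigl(\ip{\theta}{y-x}+\La_\nu(x)\bigr)\,d\nu(y),\qquad\theta=\nabla\La_\nu(x),
\end{equation}
is a log-concave probability measure with barycenter $x$, and it depends continuously on $x$. Every probability measure $\pi$ with barycenter $x$ satisfies
\begin{equation}\label{eq:pyth}
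D(\pi\|\nu)=\La_\nu(x)+D(\pi\|\nu^x).
\end{equation}
If the barycenter of $\pi$ is not in $\Omega_\nu$, then $D(\pi\|\nu)=\infty$. We also use the Gibbs inequality $\int\ln u\,d\pi\ls D(\pi\|\nu)+\ln\int u\,d\nu$ for $u\gr0$, and Markov's inequality in the form
\begin{equation}\label{eq:markov}
\nu(\{y:\ip{\theta}{y-x}\gr0\})\ls\exp(\Lambda_\nu(\theta)-\ip{\theta}{x}).
\end{equation}
For $n=1$, \eqref{eq:markov} gives $\La_\mu(t)\ls-\ln\min\{\mu((-\infty,t]),\mu([t,\infty))\}$, so $\La_\mu\in L^2(\mu)$.

The only deep fact that we quote is the following. There are absolute constants $c_0>0$ and $n_0$ such that every log-concave probability measure $\nu$ on $\R^n$, $n\gr n_0$, satisfies
\begin{equation}\label{eq:BGP}
\int e^{-\La_\nu}\,d\nu\ls e^{-2c_0n}.
\end{equation}
This is inequality (1.2) of \cite{BGP-depth}, combined with the boundedness of isotropic constants proved by Klartag and Lehec \cite{KL}. It is not needed for Theorem~\ref{th:main}.

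We now collect some properties of the costs. The number $D_j(M)$ is the relative entropy of the law of $(M_{j-1},M_j)$ with respect to ${\rm law}(M_{j-1})\otimes\mu$. It is therefore a convex function of the law of $M$. Replacing $M_0$ by $\E M_0$ increases no cost. It follows that $\La_{\mu,k}$ is convex, and that $\tau_k$ is the infimum of $\max_jD_j$ over all martingales. The Markov chain with the same initial law and the kernels $p_j$ has the same costs, so we may assume the Markov property when convenient.

Let $e^{-\psi}$ be the density of $\mu$. If $D_j(M)<\infty$, then $D({\rm law}(M_j)\|\mu)<\infty$. By the Gibbs inequality $|M_j|$ and $\psi(M_j)$ are then integrable, and
\begin{equation}\label{eq:cost}
D_j(M)=\E\,\psi(M_j)-h(M_j\mid M_{j-1}),
\end{equation}
where $h$ denotes differential entropy.

\begin{lemma}\label{lem:crude}
For every $k\gr1$ we have $\La_\mu\ls\La_{\mu,k}\ls\La_\mu+n\ln k$. In particular $\tau_1=0$ and $\tau_k\ls n\ln k$.
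\end{lemma}

\begin{proof}
The lower bound follows by looking at the first step. For $x\in\Omega_\mu$ let $Y_1,\ldots,Y_k$ be independent with law $\mu^x$, and put $M_j=x+\frac1k\sum_{i\ls j}(Y_i-x)$. Then $h(M_j\mid M_{j-1})=h(Y_1)-n\ln k$. Since $M_j$ is a convex combination of $Y_1,\ldots,Y_j$ and $x=\E Y_1$, we have $\E\psi(M_j)\ls\E\psi(Y_1)$. Thus $D_j(M)\ls D(\mu^x\|\mu)+n\ln k=\La_\mu(x)+n\ln k$. Finally, $\La_\mu$ vanishes at the barycenter of $\mu$.
\end{proof}

For $\lambda\in(0,\infty)^k$ define
$$\nu_k=\mu,\qquad d\nu_j=\exp\Bigl(-\frac{\lambda_{j+1}}{\lambda_j}\La_{\nu_{j+1}}\Bigr)d\mu\quad(1\ls j<k),\qquad V_\lambda=\lambda_1\La_{\nu_1}.$$
By downward induction, $\nu_j$ is log-concave, $\Omega_{\nu_j}=\Omega_\mu$, $\nu_j\ls\mu$ and $\La_{\nu_j}\gr0$. Let $\Delta=\{\lambda\in(0,\infty)^k:\sum_j\lambda_j=1\}$.

\begin{proposition}\label{prop:dual}
{\rm(i)} Every martingale satisfies $\sum_j\lambda_jD_j(M)\gr\E V_\lambda(M_0)$. If the right-hand side is finite, equality holds if and only if $p_j(y,\cdot)=\nu_j^y$ for every $j$ and almost every value $y$ of $M_{j-1}$.

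{\rm(ii)} We have $\La_{\mu,k}=\sup_{\lambda\in\Delta}V_\lambda$ and $\tau_k=\sup_{\lambda\in\Delta}\inf_xV_\lambda(x)$. If $n=1$, then $T_k=\sup_{\lambda\in\Delta}\int V_\lambda\,d\mu$.

{\rm(iii)} If $\mu$ is a measure on $\R$, then $\La_{\mu_n,k}(x)=\sup_{\lambda\in\Delta}\sum_{i=1}^nV_\lambda(x_i)$ and $\tau_k(\mu_n)=n\tau_k(\mu)$.
\end{proposition}

\begin{proof}
(i) Put $W_j=\lambda_{j+1}\La_{\nu_{j+1}}$ for $0\ls j<k$ and $W_k=0$. If $\pi$ has barycenter $y\in\Omega_\mu$, then \eqref{eq:pyth} gives
$$\lambda_jD(\pi\|\mu)+\int W_j\,d\pi=\lambda_jD(\pi\|\nu_j)=W_{j-1}(y)+\lambda_jD(\pi\|\nu_j^y).$$
Apply this to $\pi=p_j(M_{j-1},\cdot)$, take expectations and sum over $j$.

(ii) Let $\mathcal M$ be the class of martingales that start at a fixed $x\in\Omega_\mu$, or the class of all martingales, or (for $n=1$) the class of those with initial law $\mu$. By (i), the infimum of $\sum_j\lambda_jD_j$ over $\mathcal M$ is $V_\lambda(x)$, $\inf V_\lambda$ or $\int V_\lambda\,d\mu$, respectively. These numbers are finite, because $V_\lambda\ls\La_\mu+n\ln k$ for $\lambda\in\Delta$. They are at most $T:=\inf_{\mathcal M}\max_jD_j$.

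The vectors in $\R^k$ that dominate the cost vector of some $M\in\mathcal M$ form a non-empty convex set, which is disjoint from $(-\infty,T)^k$. Separating the two sets, we find $\lambda$ in the closure of $\Delta$ such that
\begin{equation}\label{eq:separate}
\sum_j\lambda_jD_j(M)\gr T\quad\text{for all $M\in\mathcal M$ with finite costs.}
\end{equation}
The weights $(1-\eps)\lambda_j+\eps/k$ belong to $\Delta$ and give the lower bound $(1-\eps)T$. Let $\eps\to0$.

(iii) The measures $\nu_j$ that correspond to $\mu_n$ are the powers of those that correspond to $\mu$. Now use (ii).
\end{proof}

By (i), $V_\lambda(x)$ is concave, increasing and $1$-homogeneous in $\lambda$. Since $\inf\La_\nu=-\ln\nu(\R^n)$, part (ii) with $s=\lambda_2/\lambda_1$ proves \eqref{eq:tau2}.

Next, for a convex set $Q\subseteq\R^n$ and $r\in\R$ we define the floating body
$$F_r(Q):=\{x\in\R^n:\mu(Q\cap H)\gr e^{-r}\text{ for every closed half-space }H\ni x\}.$$
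It is convex, and it increases with $Q$ and with $r$. We write $F_r^k$ for the $k$-th iterate of $F_r$ applied to $\R^n$, so that $F_r^0=\R^n$. By separation and \eqref{eq:markov},
\begin{equation}\label{eq:float}
x\in F_r(Q)\quad\Longrightarrow\quad x\in\Omega_{\mu|_Q}\subseteq\inter Q\quad\text{and}\quad\La_{\mu|_Q}(x)\ls r.
\end{equation}
For $\theta\ne0$ let $H_\theta(y)=\{z:\ip{\theta}{z-y}\gr0\}$. Since $\mu$ gives no mass to hyperplanes,
\begin{equation}\label{eq:uniform}
\mu\bigl(\{y\in Q:\mu(Q\cap H_\theta(y))\ls u\}\bigr)\ls u\qquad(u\gr0).
\end{equation}
We also need iterates with varying parameters. For $s\in\R^m$, $m\gr0$, put
$$Q(s)=F_{s_1}\circ\cdots\circ F_{s_m}(\R^n),\qquad G_\theta(y,s)=-\ln\mu(Q(s)\cap H_\theta(y)).$$

\begin{lemma}\label{lem:convex}
The function $G_\theta$ is convex on $\R^n\times\R^m$.
\end{lemma}

\begin{proof}
If $\{(y,s):y\in Q(s)\}$ is convex, then $G_\theta$ is convex by the log-concavity of $\mu$. This set is convex for $m=0$. The corresponding set for $m+1$ is $\{(y,a,s):G_\theta(y,s)\ls a\text{ for all }\theta\neq0\}$, so the lemma follows by induction.
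\end{proof}

Let $\Xi$ be a random non-empty compact convex set with $\E\max_{z\in\Xi}|z|<\infty$. Its expectation $\E\Xi$ is the compact convex set with support function $\E h_\Xi$. The next lemma is Vitale's inequality \cite{Vitale} in a form adapted to log-concave measures.

\begin{lemma}\label{lem:vitale}
We have $\E\ln\mu(\Xi)\ls\ln\mu(\E\Xi)$.
\end{lemma}

\begin{proof}
For independent copies of $\Xi$, log-concavity gives $\frac1m\sum_{i\ls m}\ln\mu(\Xi_i)\ls\ln\mu\bigl(\frac1m\sum_{i\ls m}\Xi_i\bigr)$. The Minkowski averages converge almost surely to $\E\Xi$ in the Hausdorff metric \cite{AV}, and $\mu$ is upper semicontinuous on compact sets. Let $m\to\infty$.
\end{proof}

Finally, let $K^{(i)}_k$ be defined like $K_{N,k}$, but from the sample with $X_i$ deleted.

\begin{lemma}\label{lem:delete}
We have $X_i\in\inter K_{N,k}$ if and only if $X_i\in\inter K_k^{(i)}$, and in this case $K_{N,k}=K_k^{(i)}$.
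\end{lemma}

\begin{proof}
Suppose that one of the two conditions holds. Then it holds for every index $l\ls k$, because the hulls are nested. If $K_{N,l-1}=K^{(i)}_{l-1}$, then $K_{N,l}=\conv(K_l^{(i)}\cup\{X_i\})$. The point $X_i$ is not an extreme point of this set, so $K_{N,l}=K_l^{(i)}$. Induction on $l$ completes the proof.
\end{proof}

\section{Proof of the main theorems}

We begin with the upper threshold. The key step is the following inclusion.

\begin{theorem}\label{th:average}
Let $\mathcal E$ be an event of probability $p>0$ on which $K_{N,k}\neq\emptyset$, and let $r=\ln(eN/p)$. Then
$$\E[K_{N,k}\mid\mathcal E]\subseteq F_r^k.$$
\end{theorem}

\begin{proof}
Put $Z_0=\R^n$ and $Z_j=\E[K_{N,j}\mid\mathcal E]$ for $1\ls j\ls k$. Since $F_r$ is monotone, it is enough to show that $Z_{j+1}\subseteq F_r(Z_j)$ for $0\ls j<k$. Fix $j$ and $\theta\neq0$. On $\mathcal E$ define
$$t=h_{K_{N,j+1}}(\theta),\qquad\Xi=K_{N,j}\cap\{z:\ip{\theta}{z}\gr t\}.$$
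The value $t$ is attained at a sample point $X_i\in\inter K_{N,j}$. For this index, Lemma~\ref{lem:delete} gives $X_i\in K_j^{(i)}$ and $\Xi=K_j^{(i)}\cap H_\theta(X_i)$. For each fixed $i$ the set $K_j^{(i)}$ is independent of $X_i$. Hence \eqref{eq:uniform} and a union bound give
$$P(\mathcal E\cap\{\mu(\Xi)\ls u\})\ls\sum_{i=1}^NP\Bigl(X_i\in K_j^{(i)},\ \mu\bigl(K_j^{(i)}\cap H_\theta(X_i)\bigr)\ls u\Bigr)\ls Nu.$$
It follows that
$$\E[-\ln\mu(\Xi)\mid\mathcal E]\ls\int_0^\infty\min\{1,Ne^{-v}/p\}\,dv=r.$$
Now $\E[t\mid\mathcal E]=h_{Z_{j+1}}(\theta)$. If $j\gr1$, comparison of support functions shows that $\E[\Xi\mid\mathcal E]$ is contained in $Z_j\cap\{z:\ip{\theta}{z}\gr h_{Z_{j+1}}(\theta)\}$. Lemma~\ref{lem:vitale}, applied to the conditional law of $\Xi$, therefore yields
\begin{equation}\label{eq:cap}
\mu\bigl(Z_j\cap\{z:\ip{\theta}{z}\gr h_{Z_{j+1}}(\theta)\}\bigr)\gr e^{-r}.
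\end{equation}
If $j=0$, then \eqref{eq:cap} follows from Jensen's inequality, because $t\mapsto\ln\mu(\{z:\ip{\theta}{z}\gr t\})$ is concave.

For every $x\in Z_{j+1}$, the half-space $H_\theta(x)$ contains the half-space in \eqref{eq:cap}. Since $\theta$ was arbitrary, $x\in F_r(Z_j)$.
\end{proof}

The second part of the next proposition will separate consecutive thresholds.

\begin{proposition}\label{prop:chain}
{\rm(i)} If $x\in F_r^k$, then $\La_{\mu,k}(x)\ls r$.

{\rm(ii)} If $n\gr n_0$ and $x\in F_r^{k+1}$, then $\La_{\mu,k}(x)\ls r-c_0n/k$.
\end{proposition}

\begin{proof}
(i) Put $Q_j=F_r^{k-j}$ and $M_0=x\in Q_0$. Given $M_{j-1}=y\in Q_{j-1}=F_r(Q_j)$, let $M_j$ have law $(\mu|_{Q_j})^y$. By \eqref{eq:float} and \eqref{eq:pyth}, this defines a martingale with $M_j\in Q_j$ and $D_j(M)\ls r$.

(ii) We first show that, for every convex set $Q$,
\begin{equation}\label{eq:twostep}
y\in F_r(F_r(Q))\quad\Longrightarrow\quad\La_{\mu|_Q}(y)\ls r-c_0n.
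\end{equation}
Write $\nu=\mu|_Q$ and $\theta=\nabla\La_\nu(y)$. From \eqref{eq:tilt} we get $\La_{\nu^y}(z)=\La_\nu(z)-\La_\nu(y)-\ip{\theta}{z-y}$, and hence
$$\exp(-\La_{\nu^y}(z))\,d\nu^y(z)=\exp\bigl(2\La_\nu(y)+2\ip{\theta}{z-y}-\La_\nu(z)\bigr)\,d\nu(z).$$
The set $F_r(Q)\cap\{z:\ip{\theta}{z-y}\gr0\}$ has $\nu$-measure at least $e^{-r}$, and $\La_\nu\ls r$ on it. Integrating over this set and applying \eqref{eq:BGP} to $\nu^y$, we obtain $\exp(2\La_\nu(y)-2r)\ls e^{-2c_0n}$. This is \eqref{eq:twostep}.

Now fix $1\ls i\ls k$ and repeat the construction in (i) with $Q_j=F_r^{k+1-j}$ for $j<i$ and $Q_j=F_r^{k-j}$ for $j\gr i$. We get a martingale from $x$ whose $i$-th cost is at most $r-c_0n$ and whose other costs are at most $r$. By convexity, the uniform mixture of these $k$ martingales has all its costs at most $r-c_0n/k$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$\,{\rm(i)}]
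Let $\mathcal E=\{K_{N,k}\cap A\neq\emptyset\}$ and suppose that $p=P(\mathcal E)>0$. On $\mathcal E$ we have $h_{K_{N,k}}(\theta)\gr\inf_{a\in A}\ip{\theta}{a}$ for every $\theta$. Thus the compact convex set $\E[K_{N,k}\mid\mathcal E]$ cannot be strictly separated from $A$, and so it contains a point $x\in A$. Theorem~\ref{th:average} and Proposition~\ref{prop:chain}\,(i) give $\La_{\mu,k}(x)\ls\ln(eN/p)$.
\end{proof}

We turn to the lower threshold. The first lemma iterates the argument of \cite{DFM}.

\begin{lemma}\label{lem:facets}
For $N>n$ and $r>0$ we have $P(F_r^k\not\subseteq\inter K_{N,k})\ls3k\binom Nn(1-e^{-r})^{N-n}$.
\end{lemma}

\begin{proof}
Let $Q$ be a convex set with $F_r(Q)\neq\emptyset$, and let $K$ be the convex hull of the sample points in $Q$. Since $\mu(Q)\gr e^{-r}$, the probability that there are at most $n$ such points is at most $\binom Nn(1-e^{-r})^{N-n}$.

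Suppose that there are more than $n$ such points and that $F_r(Q)\not\subseteq\inter K$. Then the closed outer half-space $H$ of some facet of $K$ meets $F_r(Q)$, so $\mu(Q\cap H)\gr e^{-r}$. Almost surely, $\partial H$ is spanned by $n$ sample points and the other $N-n$ points avoid $Q\cap H$. Summing over the $n$-tuples and the two sides, we see that this has probability at most $2\binom Nn(1-e^{-r})^{N-n}$.

Apply these estimates to $Q=F_r^j$, $0\ls j<k$. Outside the exceptional events, $F_r^j\subseteq\inter K_{N,j}$ implies $F_r^{j+1}\subseteq\inter K_{N,j+1}$.
\end{proof}

It remains to pass from the costs, which are averages, to floating bodies, which impose a condition at every point. To do this we let the parameters of the floating bodies be random. For $m=0$ the next lemma is essentially the inequality of \cite{BC}.

\begin{lemma}\label{lem:step}
Let $Y$ be a random vector in $\R^n$ with $D({\rm law}(Y)\|\mu)=D<\infty$. Let $S$ be an integrable random vector in $\{0,1,2,\ldots\}^m$ such that $Y\in Q(S)$ almost surely. Then, for $0<\eps<1$,
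$$\E Y\in F_a(Q(\E S)),\qquad\text{where }a=\frac{D+\eps\|\E S\|_1+(m+1)\ln(2/\eps)}{1-\eps}.$$
\end{lemma}

\begin{proof}
Fix $\theta\neq0$. The weights $q(s)=(1-e^{-\eps})^me^{-\eps\|s\|_1}$, $s\in\{0,1,\ldots\}^m$, have sum $1$. By \eqref{eq:uniform},
$$\int_{Q(s)}e^{(1-\eps)G_\theta(y,s)}\,d\mu(y)\ls\int_0^1v^{\eps-1}\,dv=\frac1\eps .$$
Hence the function
$$u(y)=\eps\sum_sq(s)\,{\bf1}_{Q(s)}(y)\,e^{(1-\eps)G_\theta(y,s)}$$
satisfies $\int u\,d\mu\ls1$, and the Gibbs inequality gives $\E\ln u(Y)\ls D$. Keeping only the term $s=S$ and using $1-e^{-\eps}\gr\eps/2$, we get
$$\ln u(Y)\gr(1-\eps)G_\theta(Y,S)-\eps\|S\|_1-(m+1)\ln(2/\eps).$$
Thus $\E G_\theta(Y,S)\ls a$. By Lemma~\ref{lem:convex} and Jensen's inequality, $G_\theta(\E Y,\E S)\ls a$. This holds for every $\theta\neq0$, as required.
\end{proof}

\begin{theorem}\label{th:inclusion}
For every $R>0$ we have $\{x:\La_{\mu,k}(x)<R\}\subseteq F_r^k$, where $r=R+8k\ln(R+k+2)$.
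\end{theorem}

\begin{proof}
Let $M$ be a martingale from $x$ whose costs are at most $R$, and put
$$\eps=\frac1{k(R+k+2)},\qquad b=\frac{R+1+k\ln(2/\eps)}{1-k\eps}.$$
For $j=k,k-1,\ldots,0$ we construct non-negative Borel functions $S^j=(S^j_{j+1},\ldots,S^j_k)$ on $\R^n$ such that
\begin{equation}\label{eq:induct}
M_j\in Q(S^j(M_j))\text{ almost surely},\qquad\E S^j_i(M_j)\ls b+i-j-1\quad(j<i\ls k).
\end{equation}
For $j=k$ there is nothing to do. Given $S^j$, define
\begin{align*}
S_i^{j-1}(y)&=\int\lceil S_i^j(z)\rceil\,p_j(y,dz)\qquad(j<i\ls k),\\
S_j^{j-1}(y)&=\frac1{1-\eps}\Bigl(D(p_j(y,\cdot)\|\mu)+\eps\sum_{i>j}S_i^{j-1}(y)+k\ln(2/\eps)\Bigr).
\end{align*}
These are finite for almost every value $y$ of $M_{j-1}$. For such $y$, apply Lemma~\ref{lem:step} with $Y$ of law $p_j(y,\cdot)$ and $S=\lceil S^j(Y)\rceil$. This gives $y\in Q(S^{j-1}(y))$.

For $i>j$, the rounding increases the expectation by at most $1$, as \eqref{eq:induct} permits. For $i=j$, since $\eps k(k-1)\ls1$,
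$$(1-\eps)\,\E S_j^{j-1}(M_{j-1})\ls R+\eps(k-1)(b+k)+k\ln(2/\eps)\ls(1-k\eps)b+\eps(k-1)b=(1-\eps)b.$$
This completes the induction, and the case $j=0$ shows that $x\in F_{b+k}^k$.

Finally, let $\ell=\ln(R+k+2)>1$. We have $k\eps\ls1/3$, $R/(1-k\eps)\ls R+1$ and $\ln(2/\eps)\ls3\ell$. Hence $b+k\ls R+1+\frac32(1+3k\ell)+k\ls R+8k\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$\,{\rm(ii)}]
Let $r=\ln(N/(8n\ln N))$. By the hypothesis and Theorem~\ref{th:inclusion}, $\{\La_{\mu,k}<R\}\subseteq F_r^k$. The hypothesis also gives $N\gr\max\{2n,3k\}$, so the bound in Lemma~\ref{lem:facets} is at most $N^{n+1}\exp(-4n\ln N)\ls N^{-n}$.
\end{proof}

For the rest of this section $\mu$ is a log-concave probability measure on $\R$, and $\xi=(\xi_1,\ldots,\xi_n)$ has law $\mu_n$. Put
$$f(\lambda)=\int V_\lambda\,d\mu,\qquad f_n(\lambda)=\frac1n\sum_{i=1}^nV_\lambda(\xi_i).$$
By Proposition~\ref{prop:dual}, $T_k=\sup_\Delta f$ and $\La_{\mu_n,k}(\xi)=n\sup_\Delta f_n$. In particular $T_1=\E_\mu(\La_\mu)>0$, and $T_k\ls T_1+\ln k$ by Lemma~\ref{lem:crude}.

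\begin{lemma}\label{lem:lln}
We have $\frac1n\La_{\mu_n,k}(\xi)\to T_k$ in probability, and $T_{k+1}\gr T_k+c_0/k$.
\end{lemma}

\begin{proof}
The lower estimate for the limit is the law of large numbers for a fixed $\lambda$. For the upper estimate, round the coordinates of $\lambda\in\Delta$ up to multiples of $\eps/k$. This produces finitely many vectors $\lambda'$, and by homogeneity each satisfies $f(\lambda')\ls(1+\eps)T_k$. By monotonicity $\sup_\Delta f_n\ls\max_{\lambda'}f_n(\lambda')$, and the law of large numbers applies again.

It follows that, for $\eps>0$ and large $n$, there is a point $x$ with $\La_{\mu_n,k}(x)\gr(T_k-\eps)n$ and $\La_{\mu_n,k+1}(x)<(T_{k+1}+\eps)n$. Theorem~\ref{th:inclusion} and Proposition~\ref{prop:chain}\,(ii) give
$$(T_k-\eps)n\ls(T_{k+1}+\eps)n+O(\ln n)-c_0n/k.$$
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:unique}
The function $f$ attains its supremum over $\Delta$ at a unique point $\lambda^\ast\in\Delta$.
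\end{lemma}

\begin{proof}
We may assume that $k\gr2$. Let $\lambda$ satisfy \eqref{eq:separate} for the class of martingales with initial law $\mu$. For existence it is enough to show that $\lambda\in\Delta$. Suppose that $\lambda_j=0$.

Take a $(k-1)$-step Markov martingale with initial law $\mu$ and costs smaller than $T_k$, which exists by Lemma~\ref{lem:lln}. Turn it into a $k$-step martingale $M$ by inserting a pause $M_j=M_{j-1}$. Let $M'$ be a $k$-step Markov martingale with finite costs such that $M_0'=M_0$, conditionally independent of $M$ given $M_0$. Put $M''=(1-\eta)M+\eta M'$. Conditioning decreases entropy, so
$$h(M''_l\mid M''_{l-1})\gr h(M_l\mid M_{l-1})+\ln(1-\eta)\quad(l\neq j),\qquad h(M''_j\mid M''_{j-1})\gr h(M'_j\mid M'_{j-1})+\ln\eta.$$
Also $\E\psi(M''_l)\ls(1-\eta)\E\psi(M_l)+\eta\E\psi(M_l')<\infty$. By \eqref{eq:cost}, for small $\eta>0$ all the costs of $M''$ are finite and $D_l(M'')<T_k$ for $l\ne j$. This contradicts \eqref{eq:separate}.

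Now let $\lambda,\lambda'\in\Delta$ be maximizers. By concavity their midpoint is also a maximizer. Let $M$ be the martingale with initial law $\mu$ that gives equality in Proposition~\ref{prop:dual}\,(i) for the midpoint. The sums $\sum_j\lambda_jD_j(M)$ and $\sum_j\lambda'_jD_j(M)$ are at least $T_k$ and have mean $T_k$. So $M$ gives equality for $\lambda$ and for $\lambda'$.

Hence the corresponding measures $\nu_j$ and $\nu_j'$ have a common tilt, and $\ln(d\nu_j/d\nu_j')$ is affine on $\Omega_\mu$. If $\nu_{j+1}=\nu'_{j+1}$, the strict convexity of $\La_{\nu_{j+1}}$ forces $\lambda_{j+1}/\lambda_j=\lambda'_{j+1}/\lambda'_j$, and then $\nu_j=\nu'_j$. By downward induction $\lambda=\lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:product}$]
Put $\sigma_k^2={\rm Var}_\mu(V_{\lambda^\ast})$. It is positive because $V_{\lambda^\ast}$ is strictly convex, and finite because $0\ls V_\lambda\ls\La_\mu+\ln k$ on $\Delta$.

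Let $U\subseteq\Delta$ be a compact ball centered at $\lambda^\ast$. By the same bound and concavity, $\lambda\mapsto V_\lambda(t)$ is Lipschitz on $U$ with constant at most $C_U(\La_\mu(t)+\ln k)$, which belongs to $L^2(\mu)$. Therefore $\sqrt n(f_n-f)$ is bounded in probability and asymptotically equicontinuous on $U$ (see \cite[Example~19.7]{vdV}). By concavity and Lemma~\ref{lem:unique}, with probability tending to $1$ the supremum of $f_n$ over $\Delta$ is attained at some $\lambda^{(n)}\in U$, and $\lambda^{(n)}\to\lambda^\ast$ in probability. Thus
$$0\ls f_n(\lambda^{(n)})-f_n(\lambda^\ast)\ls(f_n-f)(\lambda^{(n)})-(f_n-f)(\lambda^\ast)=o_P(n^{-1/2}).$$
The central limit theorem for $f_n(\lambda^\ast)$ now shows that, uniformly in $R\in\R$,
\begin{equation}\label{eq:clt}
\Psi_n(R):=\mu_n(\{\La_{\mu_n,k}<R\})=\Phi\left(\frac{R-T_kn}{\sigma_k\sqrt n}\right)+o(1).
\end{equation}
Theorem~\ref{th:main}\,(i) with $A=\{x\}$ and Fubini's theorem give
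$$\E[\mu_n(K_{N,k})]\ls\Psi_n(\ln N+n^{1/4})+\exp(1-n^{1/4}).$$
If $\ln N\gr T_kn/2$ and $n$ is large, then $R=\min\{\ln N,2T_kn\}-n^{1/4}$ satisfies the hypothesis of Theorem~\ref{th:main}\,(ii), so
$$\E[\mu_n(K_{N,k})]\gr(1-N^{-n})\Psi_n(R).$$
For smaller $N$, including $N=1$, both terms in the statement are $o(1)$. Together with \eqref{eq:clt}, this proves the first assertion.

The properties of $T_k$ were established above. Finally, by Lemma~\ref{lem:delete} the expected proportion of sample points in $\inter K_{N,j}$ is $\E[\mu_n(K_{N-1,j})]$. If $T_{k-1}<\varrho<T_k$, this tends to $1$ for $j=k-1$ and to $0$ for $j=k$.
\end{proof}

\section{Threshold for the number of layers}\label{section:number}

\begin{proof}[Proof of Theorem~$\ref{th:number}$]
Throughout the proof $n$ is larger than a suitable absolute constant.

(i) The first inequality is Theorem~\ref{th:main}\,(i) with $A=\R^n$, and it holds for every $k$. For the second, take $R=\tau_k+1$ and $N_0=n^{20k}e^{\tau_k}$. By Lemma~\ref{lem:crude}, $R+k+2\ls n^2$ and $\ln N_0\ls n^2$. For $N\gr N_0$ we get
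$$\frac N{8n\ln N}\gr\frac{N_0}{8n^3}\gr e^Rn^{16k}.$$
So Theorem~\ref{th:main}\,(ii) applies, and the set $\{\La_{\mu,k}<R\}$ is not empty.

(ii) Choose $x$ with $\La_{\mu,k+1}(x)<\tau_{k+1}+1$. By Theorem~\ref{th:inclusion} and Proposition~\ref{prop:chain}\,(ii),
$$\tau_k\ls\tau_{k+1}+1+16(k+1)\ln n-c_0n/k.$$
Since $k\ls n^{1/3}$, the claim follows with $c=c_0/2$.

(iii) Let $m$ be the largest integer in $[1,n^{1/3}]$ with $N\gr n^{20m}e^{\tau_m}$, or $m=1$ if there is none. By (ii), $\tau_m\gr cn\ln m$, so $m\ls n^{1/4}$. By (i), $P(L_N<m)\ls2^{-n}$. The maximality of $m$ gives $N<n^{20(m+1)}e^{\tau_{m+1}}$, and so
$$P(L_N\gr m+2)\ls eNe^{-\tau_{m+2}}\ls e\,n^{20(m+1)}e^{-cn/(m+1)}\ls\tfrac12e^{-\sqrt n}.\qedhere$$
\end{proof}

For product measures we have $\tau_k(\mu_n)=n\tau_k(\mu)$. Consequently, if $\tau_k(\mu)<\varrho<\tau_{k+1}(\mu)$, a sample of size $\lfloor e^{\varrho n}\rfloor$ has exactly $k$ layers with probability tending to $1$.

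We compute two examples. In both we write $m_j=\E|M_j|^2$ and $v_j=(m_j-m_{j-1})/n$, and we use the maximum entropy bound
\begin{equation}\label{eq:maxent}
h(M_j\mid M_{j-1})\ls h(M_j-M_{j-1})\ls\frac n2\ln(2\pi ev_j).
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let $d_0=-1$ and $d_{k+1}=d_k+e^{-1-d_k}$. Then
$$\La_{\gamma_n,k}(x)=\frac{|x|^2+nd_k}{2}.$$
In particular, $T_k(\gamma_1)=(1+d_k)/2$, $\sigma_k^2=1/2$ and $\tau_k(\gamma_n)=nd_k/2$.
\end{proposition}

\begin{proof}
By \eqref{eq:cost} and \eqref{eq:maxent}, $2D_j(M)\gr m_j-n(1+\ln v_j)$, with equality for independent isotropic Gaussian increments. Suppose that $M_0=x$ and that all the costs are at most $R$. Put $a_j=(2R-m_j)/n$. Then $v_j\gr e^{-1-a_j}$, that is,
$$a_{j-1}\gr g(a_j),\qquad\text{where }g(a)=a+e^{-1-a}.$$
The function $g$ has minimum $g(-1)=0=d_1$ and increases on $[-1,\infty)$. By induction $a_{k-j}\gr d_j$ for $1\ls j\ls k$, and $j=k$ gives $2R\gr|x|^2+nd_k$. Gaussian increments with $v_j=e^{-1-d_{k-j}}$ give equality. The values of $T_k$ and $\sigma_k$ follow from \eqref{eq:clt}.
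\end{proof}

Thus Gaussian points cease to be in convex position at $N\approx e^{n/(2e)}$; the constant $2e$ is familiar from the neighborliness thresholds of Donoho and Tanner \cite{DT}. The bulk of the sample passes to the second layer at $e^{n/2}$ and to the third at $e^{(1+1/e)n/2}$.

\begin{proposition}\label{prop:ball}
If $\mu$ is the uniform measure on the Euclidean unit ball $B_2^n$, $n\gr2$, then for $|x|<1$
$$\frac n2\ln\frac k{1-|x|^2}-C\ln n\ls\La_{\mu,k}(x)\ls\frac{n+1}2\ln\frac k{1-|x|^2}+C\ln n,$$
where $C$ is an absolute constant. If $N^{2/n}\to t$ as $n\to\infty$, where $t>1$ is not an integer, then $P(L_N=\lfloor t\rfloor)\to1$.
\end{proposition}

\begin{proof}
Put $a=(1-|x|^2)/k$. A martingale from $x$ with finite costs stays in the ball, so $nv_j\ls a$ for some $j$. The lower bound follows from \eqref{eq:cost}, \eqref{eq:maxent} and $|B_2^n|\gr cn^{-1/2}(2\pi e/n)^{n/2}$.

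For the upper bound, let $M_j-M_{j-1}$ be uniform in the centered cylinder of radius $\sqrt{a(1-1/n)}$ and height $2a/(3n)$ whose axis is parallel to $M_{j-1}$ (any axis, if $M_{j-1}=0$). Each step increases $|M_j|^2$ by at most $a$, so the martingale stays in the ball. The cylinder has volume at least $c\,a^{(n+1)/2}|B_2^n|/n$, which gives the bound.

Hence $\tau_k=\frac n2\ln k+O(\ln(nk))$, and the last assertion follows from Theorem~\ref{th:number}\,(i).
\end{proof}

For $k=2$ this recovers the exponential order $2^{n/2}$ of the threshold in \cite{BF}.

\begin{remark}\label{rem:annulus}
Theorem~\ref{th:main}\,(i) fails for $k=2$ without log-concavity. Let $\mu$ be uniform on the planar annulus $\{1-\eps\ls|x|\ls1\}$. Testing with $\theta=y/(\eps|y|)$ gives $\La_\mu(y)\gr\frac12\ln(1/\eps)-C$ on the annulus. Since $D_2(M)\gr\E\La_\mu(M_1)$, we get $\tau_2\gr\frac12\ln(1/\eps)-C$.

On the other hand, the annulus contains about $\eps^{-1/2}$ disjoint sectors of angle $\sqrt\eps$. In each sector consider the two outer quarters of the angle with $|x|\gr1-\eps/4$, and the central quarter with $|x|\ls1-3\eps/4$. These three sets have measure of order $\sqrt\eps$. Any point of the third set is interior to the triangle spanned by the origin and any two points taken from the first and the second.

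For $N=\lfloor\eps^{-2/5}\rfloor$, the expected number of sectors in which all three sets are occupied is of order $\eps^{-1/5}$. By the second moment method there is such a sector with probability tending to $1$ as $\eps\to0$. Also $P(0\in K_N)\to1$. Therefore $P(L_N\gr2)\to1$, although $Ne^{-\tau_2}\to0$.
\end{remark}

\footnotesize
\small
\noindent{\bf Keywords:} threshold, random polytopes, convex layers, log-concave measures, floating bodies, Cram\'er transform.

\smallskip
\noindent{\bf 2020 MSC:} Primary 60D05; Secondary 52A22, 52A23, 60G42, 62H05.
\end{document}
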